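# The Exact Error Floor of Noiseless Bernoulli–Gaussian Recovery with Partial Walsh–Hadamard Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state evolution (SE) of orthogonal approximate message passing (OAMP) makes the same prediction for partial Haar, Hadamard and discrete cosine transform (DCT) matrices. Without noise, and with enough measurements, the predicted error tends to zero. SE does not say how small the error can be made at length $N$, by OAMP or by any other decoder.

In this paper, we answer this question for noiseless measurements of a Bernoulli–Gaussian signal of density $\rho$, taken on a uniformly random fraction $\delta$ of the rows, for all fixed $0<\rho<\delta<1$. For the Walsh–Hadamard transform, the smallest error probability and the smallest mean-squared error, over decoders of unrestricted complexity, are both $\exp\{-(1+o(1))E_N\}$. Here $E_N=\min_k\{2^k\log\frac1\rho+2^{-k}N\log\frac1{1-\delta}\}$ is of order $\sqrt N$, whereas the exponent for Haar matrices is of order $N$. The exponent is also of order $\sqrt N$ for a DCT of dyadic length. Two Walsh–Hadamard transforms separated by a typical fixed sign pattern give an exponent of at least $N/\mathrm{polylog}\,N$.

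## I. Introduction

We study the recovery of a sparse vector from noiseless samples of an orthogonal transform:

$$
\mathbf y=\mathbf A\mathbf x,\qquad \mathbf A=\sqrt{N/M}\;\mathbf U_{\Omega,:},\tag{1a}
$$

$$
x_j=0\ \text{ with probability }1-\rho,\qquad x_j\sim\mathcal N(0,1/\rho)\ \text{ otherwise}.\tag{1b}
$$

Here $\mathbf U$ is an $N\times N$ orthogonal matrix and $\Omega$ is a uniformly random set of $M=\lceil\delta N\rceil$ rows. The entries $x_j$ are independent of each other and of $\mathbf A$. We fix $0<\rho<\delta<1$ and let $N\to\infty$.

Ma and Ping [1] proposed OAMP together with a scalar SE for its mean-squared error (MSE). They reported a noiseless phase transition for (1) with a partial DCT matrix [1, Fig. 5]. They also observed that partial Haar, DCT and Hadamard matrices follow the same SE for large $N$ [1, Fig. 6]. The SE was proved for unitarily-invariant matrices in [2], [3], and for structured transforms with suitable randomization in [4], [5]. Numerical evidence that the noiseless thresholds are universal is given in [6]. Recent work establishes the Gaussian basis pursuit threshold for subsampled transforms [7] and a linear sparsity guarantee on random supports [8].

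These results describe typical behavior. We ask how far the equivalence with Haar matrices extends, and how reliable any improvement of OAMP can be. Define

$$
P_e=\inf\Pr\{\hat{\mathbf x}\ne\mathbf x\},\qquad \mathrm{mmse}=\inf N^{-1}\mathrm E\|\hat{\mathbf x}-\mathbf x\|^2,
$$

where the infima are over all decoders $\hat{\mathbf x}(\mathbf y,\mathbf A)$.

Both quantities are governed by the probability that a random submatrix of $\mathbf U$ has dependent columns. A classical cause of dependence is a comb, which is sparse both before and after the transform [9]. Combs underlie the sampling lower bounds in [10], [11].

Less is known in the other direction. For the Fourier matrix, Candès and Romberg [12] obtained a polynomially small probability of dependence when the support and the set of missing rows have size $O(N/\sqrt{\log N})$. The closest result is due to Tropp [13]. It gives the bound $\exp(-N^{1/2-\epsilon})$ when $\rho$ and $1-\delta$ are below a small constant depending on $\epsilon$. The limiting spectrum is known at all densities [14], [15], but it does not control the smallest singular value. To our knowledge, the exponent has not been determined at any density.

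Put $\alpha=\log\frac1\rho$ and $\beta=\log\frac1{1-\delta}$. For $N=2^n$, let

$$
E_N=\min_{k\in\{0,\dots,n\}}\left\{\alpha 2^k+\beta 2^{n-k}\right\}.\tag{2}
$$

For large $N$, this lies between $2\sqrt{\alpha\beta N}$ and $\frac3{\sqrt2}\sqrt{\alpha\beta N}$. Our results for model (1) are the following.

- For the Walsh–Hadamard transform, $-\log P_e$ and $-\log\mathrm{mmse}$ are both $(1+o(1))E_N$. This holds in the whole range $\rho<\delta$.
- For every transform with entries bounded by $(\log N)/\sqrt N$, we bound the probability of a small singular value by a deterministic quantity, the localization cost. To evaluate this cost, we extend Meshulam's uncertainty inequality [16] on $\mathbb F_2^n$ from exact to approximate supports.
- For the DCT, we find the exponent within a factor $3/2$ at dyadic lengths, and exactly along another sequence of lengths.
- Signs and permutations applied to the signal do not change the exponent. A typical fixed sign pattern between two Walsh–Hadamard transforms raises it to at least $N/(2\log^{18}N)$.

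The lower bounds on the error apply to OAMP with any estimators and any number of iterations. The upper bounds use exhaustive search, and we do not claim that OAMP attains them.

*Notations:* Logarithms are natural and $\ell=\log N$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The submatrix with rows $J$ and columns $I$ is $\mathbf U_{J,I}$, and $\mathbf A_I$ consists of the columns $I$ of $\mathbf A$. The vector $\mathbf f_I$ equals $\mathbf f$ on $I$ and zero elsewhere. The distance from $\mathbf f$ to the $k$-sparse vectors is $e_k(\mathbf f)=\min_{|I|\le k}\|\mathbf f_{I^c}\|$, which is 1-Lipschitz in $\mathbf f$. A set is *$p$-random* if it contains each index independently with probability $p$. The support $T$ of $\mathbf x$ is $\rho$-random. An orthogonal $\mathbf U$ is *incoherent* if $\max|U_{ij}|\le\ell/\sqrt N$. Statements for large $N$ are uniform over incoherent $\mathbf U$.

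## II. OAMP with Partial Orthogonal Matrices

### A. OAMP Algorithm

For (1), OAMP alternates a linear estimator (LE) and a divergence-free non-linear estimator (NLE) [1]:

$$
\text{LE: }\ \mathbf r^t=\mathbf s^t+\mathbf A^{\mathrm T}(\mathbf y-\mathbf A\mathbf s^t),\qquad
\text{NLE: }\ \mathbf s^{t+1}=\eta_t(\mathbf r^t).
$$

Our proofs use a support-aware version. Suppose that a $p$-random set containing the support is known, and let $\mathbf P$ be the coordinate projection onto it. Let $\Omega$ be an independent $\delta$-random set, and replace $M/N$ by $\delta$. Define

$$
\mathbf B=\mathbf I-\delta^{-1}\mathbf U_{\Omega,:}^{\mathrm T}\mathbf U_{\Omega,:},\qquad
\mathbf F=\frac{\mathbf P-p\mathbf I}{1-p}.\tag{3}
$$

The NLE $\mathbf r\mapsto\mathbf F\mathbf r$ has zero expected divergence and fixes $\mathbf x$. The errors therefore obey $\mathbf s^{t+1}-\mathbf x=\mathbf F\mathbf B(\mathbf s^t-\mathbf x)$.

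### B. State Evolution with Known Support

SE predicts that each iteration multiplies the MSE by

$$
\theta=\frac{p}{1-p}\cdot\frac{1-\delta}{\delta}.
$$

This factor is less than one exactly when $p<\delta$. For a white initial error, the prediction remains valid for a slowly growing number of iterations.

**Proposition 1.** For incoherent $\mathbf U$, $N\ge3$ and $t\ge1$,

$$
\left|\mathrm E\|(\mathbf F\mathbf B)^t\|_F^2-N\theta^t\right|\le\frac{(2t\ell)^{4t}}{((1-p)\delta)^{2t}}.
$$

*Proof:* See Appendix A. ∎

### C. Limitation of State Evolution

A null vector of $\mathbf A$ supported on $T$ is a fixed point of $\mathbf F\mathbf B$, however small $\theta$ is. Such vectors determine the error of the best decoder. Let

$$
s_{\min}=\min\{\|(\mathbf U\mathbf f)_\Omega\|:\ \|\mathbf f\|=1,\ \operatorname{supp}\mathbf f\subseteq T\},
$$

with $s_{\min}=\infty$ if $T$ is empty, and put $P_0=\Pr\{s_{\min}=0\}$.

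**Proposition 2.** In model (1),

$$
P_0\le P_e\le \frac N\rho P_0,\qquad \frac{P_0}{\rho N}\le\mathrm{mmse}\le\frac N{\rho^2}P_0.
$$

*Proof:* Given $(\mathbf A,T,\mathbf y)$, the signal is Gaussian. Its covariance is $1/\rho$ times the projection onto $\ker\mathbf A_T$. This proves both lower bounds.

Call a set $S$ *good* if $\mathbf A_{S\cup\{j\}}$ is injective for every $j$. The decoder searches for a good $S$ with $\mathbf y\in\operatorname{range}\mathbf A_S$ and returns the solution supported on $S$. If there is none, it returns $\mathbf 0$.

Given $(\mathbf A,T)$, the vector $\mathbf y$ has a density on $\operatorname{range}\mathbf A_T$. Almost surely, then, every $S$ with $\mathbf y\in\operatorname{range}\mathbf A_S$ satisfies $\operatorname{range}\mathbf A_T\subseteq\operatorname{range}\mathbf A_S$. For a good $S$ this forces $T\subseteq S$, and the output is $\mathbf x$.

So the decoder errs only if $T$ is not good, and its output is then $\mathbf 0$. Finally,

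$$
\Pr\{T\text{ is not good}\}\le\sum_j\Pr\{s_{\min}=0\mid j\in T\}\le NP_0/\rho,
$$

and $\mathrm E\{\|\mathbf x\|^2\mid \mathbf A,T\}\le N/\rho$. ∎

**Proposition 3.** Suppose that $\|\mathbf U_{J,I}\|\ge1-\epsilon$, where $0\le\epsilon<1$ and $|J|=o(N)$. Then, in model (1),

$$
\Pr\{s_{\min}\le\sqrt{2\epsilon}\}\ge\exp\{-\alpha|I|-(\beta+o(1))|J|\}.
$$

*Proof:* If $I\subseteq T$ and $J\cap\Omega=\emptyset$, then $s_{\min}^2\le1-(1-\epsilon)^2\le2\epsilon$. This event has probability $\rho^{|I|}\prod_{0\le i<|J|}\frac{N-M-i}{N-i}$. ∎

For example, consider the Walsh–Hadamard matrix $H_{ij}=N^{-1/2}(-1)^{i\cdot j}$, indexed by $\mathbb F_2^n$. It maps the indicator of a subspace $V$ to a multiple of the indicator of $V^\perp$. Hence $\|\mathbf H_{V^\perp,V}\|=1$. Choosing the best dimension for $V$ gives

$$
P_0\ge\exp\{-(1+o(1))E_N\}.\tag{4}
$$

This is the comb obstruction of [9]–[11]. Our main task is to show that all other causes of failure together do not change the exponent.

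## III. Error Exponent for Incoherent Transforms

### A. Localization Cost

**Definition 1 (Localization cost).** For $0\le\epsilon<1$, let

$$
C_\epsilon(\mathbf U)=\min\{\alpha|I|+\beta|J|:\ \|\mathbf U_{J,I}\|\ge1-\epsilon\}.
$$

If $\max|U_{ij}|\le\mu/\sqrt N$, then $\|\mathbf U_{J,I}\|^2\le\mu^2|I||J|/N$, as in [9]. Therefore

$$
C_\epsilon(\mathbf U)\ge2(1-\epsilon)\sqrt{\alpha\beta N}/\mu.\tag{5}
$$

**Theorem 1.** Fix $0<\rho<\delta<1$ and $0<\epsilon<1/2$. There is $\eta>0$ such that, for large $N$ and every incoherent $\mathbf U$ in model (1),

$$
\Pr\{s_{\min}\le\eta\}\le\exp\left\{-(1-\epsilon)\min\left(C_\epsilon(\mathbf U),\ N/\ell^{18}\right)\right\}.
$$

The proof narrows down the approximate null vectors in three steps.

1. They are close to $N/\ell^7$-sparse vectors. This step uses the SE in Proposition 1.
2. They are then close to much sparser vectors, both before and after the transform.
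3. Such vectors have a net so small that a union bound does not affect the exponent.

The separation of compressible and spread vectors follows the approach to invertibility in [17].

### B. Near-Null Vectors Are Compressible

Let $k_\xi(\mathbf u)$ be the least integer $k\ge0$ with $e_k(\mathbf u)\le\xi$.

**Lemma 1.** For $p,\xi,\epsilon\in(0,1)$, there is $\zeta>0$ such that every unit vector $\mathbf u$ and a $p$-random set $S$ satisfy

$$
\Pr\{\|\mathbf u_{S^c}\|\le\zeta\}\le p^{(1-\epsilon)k_\xi(\mathbf u)}.
$$

*Proof:* Order the entries so that $u_1^2\ge u_2^2\ge\cdots$, and put $k=k_\xi(\mathbf u)\ge1$. Then $\sum_{i\ge k}u_i^2>\xi^2$.

The function $\phi(z)=-\log(p+(1-p)e^{-z})$ is concave and increases from $0$ to $\log(1/p)$. Choose $z_0$ with $\phi(z_0)=(1-\epsilon/2)\log(1/p)$, and put $\lambda=z_0k/\xi^2$. By Markov's inequality, the probability is at most

$$
\exp\Big\{\lambda\zeta^2-\sum_i\phi(\lambda u_i^2)\Big\}.
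$$

If $\lambda u_k^2\ge z_0$, the first $k$ terms sum to at least $k\phi(z_0)$. Otherwise, concavity shows that the terms with $i\ge k$ sum to at least $\lambda\xi^2\phi(z_0)/z_0=k\phi(z_0)$. It now suffices to take $z_0\zeta^2/\xi^2\le(\epsilon/2)\log(1/p)$. ∎

**Lemma 2.** Let $\mathbf U$ be incoherent. Let $T$ be $\rho$-random and $\Omega$ an independent $\delta$-random set, with $\rho<\delta$. For each $\xi\in(0,1)$ there is $\eta_0>0$ such that, for large $N$, the following holds with probability at least $1-\exp(-N/\ell^{17})$. Every unit $\mathbf f$ supported on $T$ with $\|(\mathbf U\mathbf f)_\Omega\|\le\eta_0$ satisfies $e_{N/\ell^7}(\mathbf f)\le\xi$.

*Proof:* See Appendix B. ∎

### C. From Compressibility to Localization

The next lemma is Maurey's empirical method, as used in [18].

**Lemma 3.** Let $\mathbf U$ be incoherent, $N\ge3$ and $k,\tau>0$. There is a set $\mathcal G(k,\tau)\subset\mathbb R^N$ with

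$$
\log|\mathcal G(k,\tau)|\le2\ell+\frac{8k\ell^4}{N\tau^2}
$$

such that every $k$-sparse $\mathbf f$ with $\|\mathbf f\|\le1$ satisfies $\|\mathbf U\mathbf f-\mathbf g\|_\infty\le\tau$ for some $\mathbf g\in\mathcal G(k,\tau)$.

*Proof:* Since $\|\mathbf f\|_1\le\sqrt k$, it is the mean of a random vector taking the values $\mathbf 0$ and $\pm\sqrt k$ times a coordinate vector. Average $m$ independent copies and apply $\mathbf U$. By Hoeffding's inequality, some coordinate deviates from $\mathbf U\mathbf f$ by more than $\tau$ with probability at most $2N\exp\{-mN\tau^2/(2k\ell^2)\}$.

This is less than one for $m=1+\lfloor4k\ell^3/(N\tau^2)\rfloor$. There are at most $(2N+1)^m\le e^{2\ell m}$ possible averages. ∎

**Lemma 4.** Let $\mathbf U$ be incoherent, let $\Gamma$ be $\gamma$-random for a fixed $\gamma\in(0,1)$, and let $\sqrt N\le K\le N$. For large $N$, with probability at least $1-\exp\{-\gamma K/(10\ell^2)\}$, every unit $\mathbf f$ satisfies

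$$
e_K(\mathbf U\mathbf f)\le\frac{11}{\sqrt\gamma}\Big(e_{N/\ell^7}(\mathbf f)+\|(\mathbf U\mathbf f)_\Gamma\|\Big)+\sqrt{2/\ell}.
$$

*Proof:* See Appendix C. ∎

### D. Proof of Theorem 1

Removing rows cannot increase $s_{\min}$. For large $N$, a $\delta$-random set has at most $M$ elements with probability at least $1/3$. At the cost of a factor 3, we may therefore take $\Omega$ to be $\delta$-random.

Put $L=\min(C_\epsilon(\mathbf U),N/\ell^{18})$ and $K=L\ell^3$. By (5), for large $N$ we have $L\ge\sqrt{\alpha\beta N}/\ell$ and $\sqrt N\le K\le N/\ell^7$.

Apply Lemma 1 with both of its parameters $\xi,\epsilon$ equal to $\epsilon/2$. Choose $\zeta<1$ that works for $p=\rho$ and for $p=1-\delta$. Set

$$
\kappa=\zeta/8,\qquad \xi=\kappa\sqrt{\delta(1-\rho)}/250,\qquad \eta=\min(\eta_0,\xi),
$$

where $\eta_0$ is given by Lemma 2 for this $\xi$. Call a unit vector $\mathbf f$ a *witness* if it is supported on $T$ and $\|(\mathbf U\mathbf f)_\Omega\|\le\eta$.

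*Witnesses are localized.* Apply Lemma 2, Lemma 4 for $(\mathbf U,\Omega)$, and Lemma 4 for $(\mathbf U^{\mathrm T},T^c)$. All three conclusions hold outside an event of probability $o(e^{-L})$. The first two show that every witness satisfies

$$
e_K(\mathbf U\mathbf f)\le22\xi/\sqrt\delta+o(1).
$$

Apply the third to the vector $\mathbf U\mathbf f$. Since $\mathbf f_{T^c}=\mathbf 0$ and $K\le N/\ell^7$,

$$
e_K(\mathbf f)\le\frac{11}{\sqrt{1-\rho}}\,e_K(\mathbf U\mathbf f)+o(1).
$$

For large $N$, every witness thus belongs to the deterministic set

$$
\mathcal S=\{\mathbf f:\ \|\mathbf f\|=1,\ e_K(\mathbf f)\le\kappa,\ e_K(\mathbf U\mathbf f)\le\kappa\}.
$$

*The set $\mathcal S$ has a small net.* For $\mathbf f\in\mathcal S$, let $\mathbf f_1$ be a best $K$-sparse approximation. Label $\mathbf f$ by a point of $\mathcal G(K,\kappa/\sqrt K)$ that approximates $\mathbf U\mathbf f_1$.

Suppose that $\mathbf f$ and $\mathbf f'$ have the same label, and let $\mathbf h=\mathbf U(\mathbf f_1-\mathbf f_1')$. Then $\|\mathbf h\|_\infty\le2\kappa/\sqrt K$. Both $e_K(\mathbf U\mathbf f_1)$ and $e_K(\mathbf U\mathbf f_1')$ are at most $2\kappa$, so $\mathbf h$ has norm at most $4\kappa$ outside a set of at most $2K$ coordinates. Hence $\|\mathbf h\|^2\le24\kappa^2$ and $\|\mathbf f-\mathbf f'\|\le7\kappa$.

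Choosing one vector per label gives a deterministic $7\kappa$-net $\mathcal U\subset\mathcal S$ with

$$
\log|\mathcal U|\le2\ell+\frac{8L^2\ell^{10}}{\kappa^2N}=o(L).
$$

*Union bound.* If $\mathbf u\in\mathcal U$ is within $7\kappa$ of a witness, then $\|\mathbf u_{T^c}\|\le\zeta$ and $\|(\mathbf U\mathbf u)_\Omega\|\le\zeta$. For fixed $\mathbf u$, these two events are independent. By Lemma 1, their joint probability is at most

$$
\exp\left\{-(1-\epsilon/2)\left[\alpha k_{\epsilon/2}(\mathbf u)+\beta k_{\epsilon/2}(\mathbf U\mathbf u)\right]\right\}.\tag{6}
$$

Let $I$ and $J$ be sets attaining these two sparsities. Then

$$
\|\mathbf U_{J,I}\|\ge\|(\mathbf U\mathbf u_I)_J\|\ge1-\|(\mathbf U\mathbf u)_{J^c}\|-\|\mathbf u_{I^c}\|\ge1-\epsilon.
$$

The bracket in (6) is therefore at least $C_\epsilon(\mathbf U)\ge L$. Altogether, for large $N$,

$$
\Pr\{s_{\min}\le\eta\}\le3e^{o(L)-(1-\epsilon/2)L}+o(e^{-L})\le e^{-(1-\epsilon)L}.\qquad∎
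$$

## IV. Exponents for Specific Matrices

By Proposition 2, $-\log P_e$, $-\log\mathrm{mmse}$ and $-\log P_0$ differ by $O(\log N)$. We state the results for $P_e$. They also hold for $\mathrm{mmse}$.

### A. Partial Haar Matrix

If $\mathbf U$ is Haar distributed, then almost surely every $M$ columns of $\mathbf A$ are independent. Thus $P_0=\Pr\{|T|>M\}$, and the binomial tail gives

$$
-\log P_e=N\left(\delta\log\frac\delta\rho+(1-\delta)\log\frac{1-\delta}{1-\rho}\right)+o(N).\tag{7}
$$

No matrix has a larger exponent, because $|T|>M$ always implies $s_{\min}=0$.

### B. Partial Walsh–Hadamard Matrix

The bound (5) can fall short of $E_N$ by a constant factor, since subspace sizes are powers of two. The following lemma closes this gap. The case $\epsilon=0$ is Meshulam's inequality [16] for $\mathbb F_2^n$.

**Lemma 5.** Let $d,d'\ge1$ be powers of two with $dd'=N/2$. If $\|\mathbf H_{J,I}\|\ge1-\epsilon$ and $0\le\epsilon\le10^{-4}$, then

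$$
\frac{|I|}{d}+\frac{|J|}{d'}\ge3(1-\epsilon)^4.
$$

*Proof:* See Appendix D. ∎

**Theorem 2.** Let $\mathbf U=\mathbf H$ in model (1), with $0<\rho<\delta<1$ fixed. As $N=2^n\to\infty$,

$$
-\log P_e=(1+o(1))E_N.
$$

Moreover, for every $\epsilon'>0$ there is $\eta>0$ such that $\Pr\{s_{\min}\le\eta\}\le e^{-(1-\epsilon')E_N}$ for large $N$.

*Proof:* Let $d=2^k$ attain (2). Since $E_N=O(\sqrt N)$, we have $2\le d\le N/2$ for large $N$. Put $X=\alpha d$ and $Y=\beta N/d$. Comparing $k$ with $k\pm1$ gives $Y\le2X$ and $X\le2Y$.

Let $0<\epsilon\le10^{-4}$ and $\|\mathbf H_{J,I}\|\ge1-\epsilon$. Write $a=|I|/d$ and $b=|J|d/N$. Lemma 5, applied at $d$ and at $d/2$, shows that $a+2b$ and $2a+b$ are both at least $3(1-\epsilon)^4$. Hence

$$
\alpha|I|+\beta|J|=\frac{2Y-X}{3}(a+2b)+\frac{2X-Y}{3}(2a+b)\ge(1-\epsilon)^4E_N.
$$

Thus $C_\epsilon(\mathbf H)\ge(1-\epsilon)^4E_N$, and Theorem 1 gives

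$$
\Pr\{s_{\min}\le\eta\}\le\exp\{-(1-\epsilon)^5E_N\}.
$$

Since $\epsilon$ is arbitrarily small, both claims follow from this bound, (4) and Proposition 2. ∎

We note three consequences.

(i) Replacing $\mathbf H$ by $\mathbf H\boldsymbol\Pi$, for a known signed permutation $\boldsymbol\Pi$ independent of $(\mathbf x,\Omega)$, leaves $P_e$ unchanged. Indeed, $\boldsymbol\Pi\mathbf x$ has the same law as $\mathbf x$.

(ii) The coefficient of $\sqrt N$ in $E_N$ stays bounded away from zero as $\rho\uparrow\delta$, although the coefficient of $N$ in (7) vanishes.

(iii) If noise is added to (1a), least squares on the true support amplifies it by at most a constant, except on an event with nearly the same exponent.

### C. Partial DCT Matrix

Let $U_{rj}=c_r\cos(\pi r(j+\frac12)/N)$ for $0\le r,j<N$, where $c_0=\sqrt{1/N}$ and $c_r=\sqrt{2/N}$ otherwise.

**Theorem 3.** For this matrix in model (1), with $0<\rho<\delta<1$ fixed,

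$$
-\log P_e\ge(1-o(1))\sqrt{2\alpha\beta N}.
$$

This is an asymptotic equality along lengths $N$ having an odd divisor $m=(1+o(1))\sqrt{2\alpha N/\beta}$. Along $N=2^n$, we have $-\log P_e\le(1+o(1))E_N$.

*Proof:* The first claim follows from Theorem 1 and (5) with $\mu=\sqrt2$.

Let $F$ be an even, $m$-periodic function on $\mathbb Z+\frac12$, where $m$ divides $2N$. Put $f_j=F(j+\frac12)$. Then

$$
(\mathbf U\mathbf f)_r=\frac{c_r}{2}\sum_{|z|<N}F(z)e^{\mathrm i\pi rz/N}.
$$

The summand has period $2N$, and shifting $z$ by $m$ multiplies it by $e^{\mathrm i\pi rm/N}$. So the sum vanishes unless $2N/m$ divides $r$.

For odd $m$ dividing $N$, let $F$ be the indicator of $z\equiv m/2\pmod m$. Then $\mathbf f$ has $N/m$ nonzero entries and $\mathbf U\mathbf f$ has at most $(m+1)/2$.

For $N=2^n$, take $m=2N/2^k$ with $k$ attaining (2), and let $F$ be the indicator of $z\equiv\pm\frac12\pmod m$. The two supports have sizes $2^k$ and at most $2^{n-k}$.

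Proposition 3 with $\epsilon=0$ gives the remaining claims. ∎

### D. Two Transforms with Intermediate Signs

Placing signs between fast transforms is a known construction [19], and has been used with OAMP [20]. It removes the $\sqrt N$ floor while keeping $O(N\log N)$ multiplication.

**Theorem 4.** Fix $0<\rho<\delta<1$. For a fraction $1-o(1)$ of the diagonal sign matrices $\mathbf D$, the fixed transform $\mathbf U=\mathbf H\mathbf D\mathbf H$ in model (1) satisfies

$$
-\log P_e\ge N/(2\log^{18}N).
$$

*Proof:* See Appendix E. ∎

## V. Conclusions

Partial Haar and partial Walsh–Hadamard matrices share the SE of OAMP, but their best achievable errors differ. For noiseless Bernoulli–Gaussian recovery with fixed $\rho<\delta$, the Walsh–Hadamard exponent is asymptotically $E_N$, the cost of the cheapest comb. No change to the decoder can improve it, while a change to the transform can.

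These results concern rare events. For example, $E_N\approx184$ when $N=8192$, $\rho=0.1$ and $\delta=0.35$, so they do not conflict with the simulations in [1]. We have not determined the constant for the DCT at dyadic lengths, or whether a polynomial-time decoder can attain $E_N$.

## Appendix A: Proof of Proposition 1

Let $\mathbf Q=\mathbf I-\mathbf U_{\Omega,:}^{\mathrm T}\mathbf U_{\Omega,:}$, and put

$$
\mathbf X=\mathbf P-p\mathbf I=(1-p)\mathbf F,\qquad \mathbf Y=\mathbf Q-(1-\delta)\mathbf I=\delta\mathbf B.
$$

Both $\mathbf X$ and $\mathbf U\mathbf Y\mathbf U^{\mathrm T}$ are diagonal. Their diagonal entries are independent, centered and bounded by one.

We first use a counting argument of the type in [15]. Expand $\operatorname{tr}(\mathbf X\mathbf Y)^j$ over $j$ column indices and $j$ row indices. A term has zero mean if some column index or some row index occurs only once. At most $N^{j/2}j^j$ tuples have no such index, and each term is at most $(\ell^2/N)^j$ in magnitude. Thus

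$$
|\mathrm E\operatorname{tr}(\mathbf X\mathbf Y)^j|\le(j\ell)^{2j}\le R:=(2t\ell)^{4t},\qquad 1\le j\le2t.\tag{8}
$$

Each letter $\mathbf C\in\{\mathbf X,\mathbf Y\}$ satisfies $\mathbf C^2=v\mathbf I+w\mathbf C$. The pair $(v,w)$ is $(p(1-p),1-2p)$ for $\mathbf X$ and $(\delta(1-\delta),2\delta-1)$ for $\mathbf Y$. In both cases $v+|w|\le1$.

A single letter has zero expected trace. A longer alternating word of odd length has the form $\mathbf C\mathbf Z\mathbf C$, and

$$
\operatorname{tr}(\mathbf C\mathbf Z\mathbf C)=v\operatorname{tr}\mathbf Z+w\operatorname{tr}(\mathbf C\mathbf Z).
$$

By (8) and induction, every alternating word of odd length less than $4t$ has expected trace at most $R$ in magnitude.

Finally, for an alternating word $\mathbf W\mathbf C$ of length at most $2t$,

$$
\|\mathbf W\mathbf C\|_F^2=v\|\mathbf W\|_F^2+w\operatorname{tr}(\mathbf W\mathbf C\mathbf W^{\mathrm T}).
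$$

The last word is alternating and of odd length. Induction from $\mathbf W=\mathbf I$ gives

$$
\left|\mathrm E\|(\mathbf X\mathbf Y)^t\|_F^2-N[p(1-p)\delta(1-\delta)]^t\right|\le R.
$$

Dividing by $((1-p)\delta)^{2t}$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

Fix $p\in(\rho,\delta)$, so that $\theta<1$. Write $T=T^+\cap T'$, where $T^+$ is $p$-random, $T'$ is $(\rho/p)$-random, and $T^+,T',\Omega$ are independent. Use $T^+$ to define $\mathbf P$ in (3), and let $\mathbf Q$ be as in Appendix A.

### A. There Are Few Small Singular Values

For a constant $c\in(0,1)$, let $\mathcal E$ be the span of the eigenvectors of $\mathbf U_{\Omega,T^+}^{\mathrm T}\mathbf U_{\Omega,T^+}$ with eigenvalues below $c^2$. Regard $\mathcal E$ as a subspace of $\mathbb R^N$, and let $\Delta=\dim\mathcal E$.

We use Jordan's decomposition of two projections. Take an orthonormal eigenbasis of $\mathcal E$, and let $\mathbf f$ be a basis vector with eigenvalue $s^2$. If $s=0$, then $\mathbf F\mathbf B\mathbf f=\mathbf f$. Otherwise, $\mathbf f$ and $\mathbf Q\mathbf f$ span a plane invariant under $\mathbf P$ and $\mathbf Q$. In an orthonormal basis of this plane, these matrices project onto $(1,0)$ and $(\sqrt{1-s^2},s)$, respectively. The lines and planes from distinct basis vectors are orthogonal.

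The $2\times2$ matrix representing $\mathbf F\mathbf B$ is continuous in $s$ and tends to $\operatorname{diag}(1,\theta)$ as $s\to0$. Choose $c$ so that its spectral radius is at least $\theta^{1/4}$ for $s<c$. Then

$$
\|(\mathbf F\mathbf B)^t\|_F^2\ge\Delta\,\theta^{t/2}.
$$

Proposition 1 with $t=\lceil\sqrt\ell\rceil$ gives, for large $N$,

$$
\mathrm E\Delta\le N\theta^{t/2}+N^{o(1)}\le N/(2\ell^8).
$$

By interlacing, adding or deleting one row or column changes $\Delta$ by at most one. The bounded differences inequality [21], applied to the $2N$ membership variables, yields

$$
\Pr\{\Delta>N/\ell^8\}\le\exp\{-N/(4\ell^{16})\}.\tag{9}
$$

### B. Thinning Excludes Spread Vectors

Take $\zeta\le\xi/2$ from Lemma 1 with parameters $(\rho/p,\xi/2,1/2)$, and set $\eta_0=c\zeta/3$. Condition on $(T^+,\Omega)$ with $\Delta\le N/\ell^8$. Choose a $\zeta/3$-net of the unit sphere of $\mathcal E$ with at most $(9/\zeta)^\Delta$ points.

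Let $\mathbf f$ be a unit vector supported on $T$ with $\|(\mathbf U\mathbf f)_\Omega\|\le\eta_0$. Its distance from $\mathcal E$ is at most $\eta_0/c=\zeta/3$. It is therefore within $\zeta$ of a net point $\mathbf u$. Since $\mathbf f$ vanishes outside $T'$, we have $\|\mathbf u_{(T')^c}\|\le\zeta$.

The net does not depend on $T'$. By Lemma 1, the probability that this inequality holds for some net point with $k_{\xi/2}(\mathbf u)>N/\ell^7$ is at most

$$
(9/\zeta)^{N/\ell^8}(\rho/p)^{N/(2\ell^7)}.\tag{10}
$$

Outside that event, $e_{N/\ell^7}(\mathbf f)\le\xi/2+\zeta\le\xi$. The bounds (9) and (10) sum to at most $\exp(-N/\ell^{17})$ for large $N$. ∎

## Appendix C: Proof of Lemma 4

We approximate each magnitude level separately, following the approach of [22]. Let $k=N/\ell^7$. Consider the levels $\tau=2^{-j}K^{-1/2}$ with integer $j\ge0$ and $\tau\ge1/N$. There are at most $1.5\ell$ of them. For each level and each $\mathbf g\in\mathcal G(k,\tau/8)$, put

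$$
n_\tau=\frac1{\tau^2\ell^2},\qquad J(\tau,\mathbf g)=\{i:\ 3\tau/8<|g_i|\le9\tau/8\}.
$$

Lemma 3 gives $\log|\mathcal G(k,\tau/8)|\le2\ell+512n_\tau/\ell$. This is $o(n_\tau)$, since $n_\tau\ge K/\ell^2$.

For a fixed set $J$, the Chernoff bound gives $\Pr\{|J\cap\Gamma|<\gamma|J|/2\}\le e^{-\gamma|J|/8}$. A union bound shows that, with the probability stated in the lemma,

$$
|J\cap\Gamma|\ge\gamma|J|/2\quad\text{for all }J=J(\tau,\mathbf g)\text{ with }|J|\ge n_\tau.\tag{11}
$$

Assume (11). Let $\mathbf f_1$ be a best $k$-sparse approximation of a unit vector $\mathbf f$, and put $\mathbf h=\mathbf U\mathbf f_1$. At each level choose $\mathbf g\in\mathcal G(k,\tau/8)$ with $\|\mathbf h-\mathbf g\|_\infty\le\tau/8$, and let $J_\tau=J(\tau,\mathbf g)$. Then

$$
\{i:\tau/2<|h_i|\le\tau\}\subseteq J_\tau\subseteq\{i:\tau/4<|h_i|\le5\tau/4\}.
$$

The energy of $\mathbf h$ on the leftmost set is at most $\tau^2|J_\tau|$. If $|J_\tau|<n_\tau$, this is at most $\ell^{-2}$. Otherwise, (11) bounds it by $(32/\gamma)\|\mathbf h_{J_\tau\cap\Gamma}\|^2$.

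Each index belongs to at most three sets $J_\tau$. At most $K$ entries exceed the top level, and the entries below all levels have total energy at most $1/N$. Summing over the levels,

$$
e_K(\mathbf h)^2\le\frac{96}{\gamma}\|\mathbf h_\Gamma\|^2+\frac2\ell.
$$

The lemma follows from $\|\mathbf U\mathbf f-\mathbf h\|=e_k(\mathbf f)$ and $1+\sqrt{96}<11$. ∎

## Appendix D: Proof of Lemma 5

Choose unit vectors $\mathbf f$ and $\mathbf g$, supported on $I$ and $J$, with $\langle\mathbf g,\mathbf H\mathbf f\rangle\ge1-\epsilon$. Define their autocorrelations on $\mathbb F_2^n$:

$$
R(u)=\sum_jf_jf_{j+u},\qquad R'(w)=\sum_jg_jg_{j+w}.
$$

List the values of $|R|$ as $r_1\ge\cdots\ge r_N$ and those of $|R'|$ as $r_1'\ge\cdots\ge r_N'$. All lie in $[0,1]$.

### A. The Two Autocorrelations Cannot Both Be Wide

Let $\mathbf X_u$ denote translation by $u$, and $\mathbf Z_w$ multiplication by $(-1)^{w\cdot j}$. These symmetric involutions anticommute when $u\cdot w=1$. In that case $(a\mathbf X_u+b\mathbf Z_w)^2=(a^2+b^2)\mathbf I$ for all real $a,b$, which implies

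$$
R(u)^2+\langle\mathbf f,\mathbf Z_w\mathbf f\rangle^2\le1.
$$

Also, $R'(w)=\langle\mathbf H\mathbf g,\mathbf Z_w\mathbf H\mathbf g\rangle$ and $\|\mathbf H\mathbf g-\mathbf f\|\le\sqrt{2\epsilon}$. So $R'(w)$ differs from $\langle\mathbf f,\mathbf Z_w\mathbf f\rangle$ by at most $2\sqrt{2\epsilon}<0.03$. Since $0.73^2+0.70^2>1$, the sets $\{|R|>0.73\}$ and $\{|R'|>0.73\}$ are orthogonal in $\mathbb F_2^n$.

If their sizes exceeded $d$ and $d'$, their spans would have sizes at least $2d$ and $2d'$. The product would be at least $2N$, which is impossible for orthogonal subspaces. The lemma is symmetric under $(I,d)\leftrightarrow(J,d')$, so we may assume

$$
r_{d+1}\le0.73.\tag{12}
$$

### B. Reduction to a Scalar Inequality

Let $a=d^{-1}\sum_ir_i$ and $m=d^{-1}\sum_ir_i^2$. We have $\sum_ir_i\le\|\mathbf f\|_1^2\le|I|$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$
\sum_ir_i^2=N\sum_w(\mathbf H\mathbf f)_w^4\ge\frac{N(1-\epsilon)^4}{|J|}.
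$$

Thus $|I|/d\ge a$ and $|J|/d'\ge2(1-\epsilon)^4/m$. It suffices to prove $a+2/m\ge3$.

### C. Proof of the Scalar Inequality

First suppose that $r_{d+1}\le1/2$. Then $r_i^2\le(r_i+1)/2$ for $i\le d$, and $r_i^2\le r_i/2$ for $i>d$. Hence $m\le(a+1)/2$, and

$$
a+\frac2m\ge a+\frac4{a+1}\ge3.
$$

Now suppose that $r_{d+1}>1/2$. Kneser's theorem [23] states that finite nonempty subsets $S,S'$ of an abelian group satisfy

$$
|S+S'|\ge|S+G|+|S'+G|-|G|,
$$

where $G$ is the stabilizer of $S+S'$.

For $1\le i\le d$, let $S$ and $S'$ be the locations of the $i$ and $d+1$ largest values of $|R|$. If $|G|>d$, then $|S+S'|\ge|G|\ge2d$. Otherwise $|G|$ divides $d$, so $|S'+G|\ge d+|G|$. In both cases, $|S+S'|\ge d+i$.

The quantity $\arccos|R(u)|$ is the angle between the lines through $\mathbf f$ and $\mathbf X_u\mathbf f$. By the triangle inequality for angles, it is subadditive in $u$. It follows that

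$$
\arccos r_{d+i}\le\arccos r_i+\pi/3.\tag{13}
$$

Put $\psi(r)=r(8/9-r)$. We claim that $\psi(r_i)+\psi(r_{d+i})\ge0$.

- If $r_{d+i}\ge1/6$, then (12) and concavity give $\psi(r_{d+i})\ge\min\{\psi(1/6),\psi(0.73)\}>1/9$. Also $\psi(r_i)\ge-1/9$.
- If $r_{d+i}<1/6$, then (13) gives $r_i\le\cos(\arccos r_{d+i}-\pi/3)\le r_{d+i}/2+\sqrt3/2$. Since $\sqrt3/2<8/9$, we get $\psi(r_i)\ge-r_{d+i}/2$. Also $\psi(r_{d+i})\ge r_{d+i}/2$.

By (12), $\psi(r_i)\ge0$ for $i>2d$. Summing all terms gives $m\le8a/9$, and hence

$$
a+\frac2m\ge a+\frac9{4a}\ge3.\qquad∎
$$

## Appendix E: Proof of Theorem 4

Let the diagonal $\mathbf d$ of $\mathbf D$ consist of independent uniform signs. Each entry of $\mathbf U$ is an average of $N$ independent signs. By Hoeffding's inequality, $\mathbf U$ is incoherent with probability at least $1-2N^2e^{-\ell^2/2}$.

Put $k=N/\ell^7$. Let $\mathcal V$ be the set of entrywise products $(\mathbf H\mathbf f)\circ(\mathbf H\mathbf g)$, over $k$-sparse unit vectors $\mathbf f,\mathbf g$. Then

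$$
Z:=\max_{|I|,|J|\le k}\|\mathbf U_{J,I}\|=\sup_{\mathbf v\in\mathcal V}\langle\mathbf d,\mathbf v\rangle.
$$

Every element of $\mathcal V$ has norm at most $\sqrt{k/N}=\ell^{-7/2}$. Moreover,

$$
\|(\mathbf H\mathbf f)\circ(\mathbf H\mathbf g)-(\mathbf H\mathbf f')\circ(\mathbf H\mathbf g')\|\le\|\mathbf H(\mathbf f-\mathbf f')\|_\infty+\|\mathbf H(\mathbf g-\mathbf g')\|_\infty.
$$

By Lemma 3, the logarithm of the Euclidean covering number of $\mathcal V$ at radius $\tau$ is $O(\ell+\ell^{-3}\tau^{-2})$.

Apply Dudley's chaining bound [21] down to radius $1/N$, and bound the remainder using $\|\mathbf d\|=\sqrt N$. For an absolute constant $C$,

$$
\mathrm EZ\le\frac C{\sqrt N}+C\int_{1/N}^{\ell^{-7/2}}\left(\sqrt\ell+\frac{\ell^{-3/2}}{\tau}\right)d\tau=O(\ell^{-1/2}).
$$

So a fraction $1-o(1)$ of the sign patterns give an incoherent $\mathbf U$ with $Z<3/4$. For each of them, $C_{1/4}(\mathbf U)\ge\min(\alpha,\beta)k\ge N/\ell^{18}$ when $N$ is large. Theorem 1 gives $P_0\le\exp\{-3N/(4\ell^{18})\}$, and Proposition 2 completes the proof. ∎
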